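# How Many Stimuli Force Strong Alignment? Exact Thresholds for Contravariance on Finite Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamins and Nayebi showed that affine ("weak") alignment of two networks on both sides of a nonlinearity forces their individual units to match ("strong" alignment). Their argument needs a continuum of stimuli. We ask what $P$ stimuli force. For GELU layers we prove a sharp inequality relating $P$, the two widths and the number of unmatched units. If a layer of width $d$ and its readout have full rank, the second network has $s$ spare units, and $P>2d+s+2$, then at most $s(d+1)/(P-2d-s-2)$ units can be unmatched. With no spare units, $2d+3$ generic stimuli force every unit to match, while $2d+2$ can leave all but one unmatched. Zippering costs $d+1$ further stimuli per layer. For ReLU layers of equal width with Gaussian preactivations, the guaranteed fraction of matched units jumps from $0$ to about $1/2$ at $P\approx 2d$, and reaches $1$ near $2d+2\sqrt{d\log d}$.

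## 1 Introduction

The contravariance principle holds that the more a task constrains a system, the more alike its solutions become (Cao and Yamins, 2024). Yamins and Nayebi (2026) gave the principle a mathematical form. In their weak–strong theorem, affine alignment at two adjacent layers forces alignment of individual axes. In their zippering theorem, alignment at a terminal layer travels upstream.

Both arguments identify a unit by a kink, a curvature ridge or a pole, and so both need agreement on an open set. Training sets and benchmarks are finite. On a small enough stimulus set, any two generic representations are affinely related. Weak alignment must therefore acquire its force somewhere between these extremes. How many stimuli does it take, and how does the number change when the second network is not minimal?

We give three sets of results.

1. **The stimulus law** (Theorems 1 and 2). For GELU layers of any widths, one inequality bounds the number of unmatched axes in terms of the number of stimuli. It needs no genericity of either network's weights, and it is attained.
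2. **The cost of zippering** (Theorem 3). For networks of constant width $d$, each layer costs $d+1$ stimuli. One stimulus above the threshold, every axis must match. One stimulus below it, none need match.
3. **The ReLU transition** (Theorem 4). Past $2d+1$ stimuli, and for well-mixed activation patterns, an axis is forced exactly when its unit is active on more than $d$ stimuli.

Most identifiability theorems assume that the whole function is known, from Fefferman (1994) to Grillo and Montúfar (2026) and Kohn et al. (2026). For finite samples, Stock and Gribonval (2023) and Bona-Pellissier et al. (2022) study local identifiability of ReLU networks, and Madden and Thrampoulidis (2024) compute generic Jacobian ranks of smooth two-layer networks. Local results do not exclude distant or wider competitors.

The closest global result is due to Sontag (2002): $2p+1$ generic experiments identify the behavior of an analytic model with $p$ parameters. It counts one condition per experiment, so for a block of width $d$ it asks for order $d^2$ stimuli. Theorem 1 credits each stimulus with the full rank of the relevant readout, which can be as large as $d$.

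## 2 Weak–Strong Equivalence on a Finite Task

> **Intuition.** A network that lacks some axes of another must imitate their downstream effect with its remaining units. Each stimulus adds equations that the imitation must satisfy. Imitation becomes impossible once these equations outnumber the available parameters.

For networks $N\in\{A,B\}$ with input $h_0=x\in\mathbb R^{d_0}$, write
$$z^N_\ell=W^N_\ell h^N_{\ell-1}+b^N_\ell,\qquad h^N_\ell=\varphi(z^N_\ell).$$
Until Section 4, $\varphi$ is the GELU $\gamma(t)=t\Phi(t)$, where $\Phi$ is the standard normal distribution function. A *stimulus set* is a tuple $X=(x^1,\dots,x^P)$. "Almost every" refers to Lebesgue measure.

**Definition 1 (Alignment on a stimulus set).** The networks are *weakly aligned on $X$* at layer $\ell$ if some injective affine map $E_\ell$ satisfies $z^B_\ell(x^\mu)=E_\ell z^A_\ell(x^\mu)$ for all $\mu$. Axis $j$ of $A$ is *matched* if $z^B_{\ell,i}=\alpha z^A_{\ell,j}$ on $X$ for some unit $i$ of $B$. Here $\alpha=\pm1$ for GELU and $\alpha\ne0$ for ReLU. The fraction of matched axes is $\operatorname{AxisAlign}_\ell$.

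**Definition 2 (Reduced network).** A network is *reduced* if, in each hidden layer, no row of $W_\ell$ is zero and no two rows of $[W_\ell\ b_\ell]$ agree up to sign.

Fix a hidden layer $\ell$. We use the following notation.

- The widths of the layer are $d$ in $A$ and $d'=d+s$ in $B$.
- The rank of $W^A_\ell$ is $n$. In this section, $P\ge n+1$.
- The set of unmatched axes of $A$ is $R$, and $r=|R|$.
- The outgoing columns $W^A_{\ell+1}[:,R]$ have rank $f$.

**Theorem 1 (The stimulus law).** *Let $A$ be a reduced GELU network. For almost every $X$, every network $B$ that has GELU units at layer $\ell$, and is weakly aligned with $A$ on $X$ at layers $\ell$ and $\ell+1$, satisfies*
$$f\,(P-d'-1)\ \le\ (s+r)(n+1).\tag{1}$$

The network $B$ may be chosen after the stimuli, and nothing is assumed about its earlier layers. The input dimension does not appear in (1). The law holds even when the representation traces out only a curve.

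The inequality compares $Pf$ equations with $(s+r)(n+1)+f(d'+1)$ parameters. The difficulty is that the equations can be highly dependent. For example, add a multiple of one affine function $v$ to every preactivation. All outputs are then unchanged on the hyperplane $v=0$, so a stimulus can satisfy all its equations by meeting one condition. The proof uses a transcendence inequality to trace such savings to coincidences between preactivation values. It then shows that each coincidence uses up a parameter.

**Theorem 2 (Sharpness).** *Let $A$ be a reduced GELU network whose layer-$\ell$ preactivations fill a set with nonempty interior in its affine hull. Choose $s\ge0$ and a set $R$ of axes with $1\le f<n$. If (1) holds, then for every $X$ in some nonempty open set there is a network $B$ of width $d+s$ at layer $\ell$, weakly aligned with $A$ on $X$ at both layers, whose unmatched set is exactly $R$.*

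The interior condition is the task-patch assumption of Yamins and Nayebi.

**Corollary 1.** *In the setting of Theorem 1:*

*(a) If $W^A_\ell$ and $W^A_{\ell+1}$ have rank $d$, and $P>2d+s+2$, then*
$$\operatorname{AxisAlign}_\ell\ \ge\ 1-\frac1d\left\lfloor\frac{s(d+1)}{P-2d-s-2}\right\rfloor .$$
*Under the interior condition, this bound is attained whenever it is positive. When it is not positive, or when $P\le 2d+s+2$, the value $1/d$ is attained.*

*(b) If $s=0$, every $m$ columns of $W^A_{\ell+1}$ are independent for some $1\le m\le d$, and $P>d+1+d(n+1)/m$, then $\operatorname{AxisAlign}_\ell=1$.*

*Proof.* In (a), $f=r$, so (1) reads $r(P-2d-s-2)\le s(d+1)$. Theorem 2 applies for $1\le r\le d-1$. In (b), use $f\ge\min(m,r)\ge rm/d$. ∎

For example, take $d=1000$ and $s=100$ in (a). Ten thousand stimuli force 988 axes to match. Forcing all 1000 takes $(s+2)(d+2)-1=102{,}203$ stimuli. For a block with the proportions of a transformer MLP, $d=4n$ and $m=n$, part (b) asks for $8n+6$ stimuli.

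**Key implication for NeuroAI:** ***With full-rank weights, a stimulus set proportional to the widths forces most axes to align. Forcing all of them costs a further $d+2$ stimuli for each spare unit.***

## 3 Zippering on a Finite Task

> **Intuition.** When only the terminal layer is compared, all earlier layers can cooperate in fitting the stimuli. Until the stimuli exhaust their combined freedom, every axis can move.

Let $A$ and $B$ be GELU networks with $L$ hidden layers of width $d$ and a terminal preactivation layer of width $d$. Put
$$P_*=d_0+1+L(d+1).$$

**Theorem 3 (The cost of zippering).** *For almost every choice of $X$ and of the parameters of $A$:*

*(a) If $P>P_*$, every such $B$ that is weakly aligned with $A$ on $X$ at the terminal layer has $\operatorname{AxisAlign}_\ell=1$ at every hidden layer.*

*(b) If $P<P_*$, some such $B$ has the same terminal responses on $X$ and has $\operatorname{AxisAlign}_\ell=0$ at every hidden layer.*

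Part (a) makes no minimality or regularity assumption on $B$. For $L=1$ and $d_0=d$, the theorem also holds for softplus (Remark 1).

**Key implication for NeuroAI:** ***At width $d$, a set of $P$ stimuli can zipper about $(P-d_0)/d$ layers. In a deeper network it need not determine even the last hidden layer.***

## 4 The Transition for ReLU

> **Intuition.** A ReLU unit reports its preactivation only when it is active. Its axis can therefore be determined only if it responds to enough stimuli.

Let $\varphi=\rho=\max(\cdot,0)$. Suppose both networks have width $d$ at layer $\ell$, and $W^A_{\ell+1}$ has rank $d$. Collect the preactivations of $A$ in a matrix $Z\in\mathbb R^{P\times d}$ with columns $z_j$. Let $a_{\min}(Z)$ be the least value of $\operatorname{AxisAlign}_\ell$ over all $B$ that are weakly aligned with $A$ on $X$ at layers $\ell$ and $\ell+1$.

**Definition 3 (Mixed patterns).** The *pattern* of a unit records which stimuli activate it. Add an always-active pattern for the bias. The patterns are *mixed* if:

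- (M1) every unit is active on at least two stimuli, and for any $a\ge2$ units, more than $d+a$ stimuli activate at least one of them;
- (M2) any $b\ge2$ of the $d+1$ patterns fail to be unanimous on more than $b$ stimuli.

**Theorem 4 (The ReLU transition).** *For almost every $Z$:*

*(a) If $P\le2d$ and $\mathbf 1,\rho(z_1),\dots,\rho(z_d)$ are linearly independent, then $a_{\min}=0$.*

*(b) If $P\ge2d+2$ and the patterns are mixed, then $a_{\min}$ equals the fraction of units that are active on more than $d$ stimuli.*

**Corollary 2.** *Let $Z$ have independent standard Gaussian entries, and let $d\to\infty$.*

- *If $d<P\le 2d$, then $\Pr(a_{\min}=0)\to1$.*
- *If $P\ge2d+2$ and $(P-2d)/\sqrt{2d}\to c$, then $a_{\min}\to\Phi(c)$ in probability.*
- *If $(P-2d)/\sqrt{d\log d}\to c>0$, then $\Pr(a_{\min}=1)$ tends to $1$ for $c>2$ and to $0$ for $c<2$.*

**Key implication for NeuroAI:** ***Sparsely active units are the last to acquire forced axes. A unit that responds to a fraction $p$ of stimuli needs more than $d/p$ of them.***

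## 5 Discussion

**Which networks are being compared.** Our bounds concern all networks consistent with a finite task, which is the solution set that contravariance is about. They matter when a model is trained, distilled or selected on the stimuli used for the comparison. Theorem 2 shows that misaligned solutions exist. It does not show that training finds them.

**Minimality as a matter of degree.** If $A$ is as narrow as its task allows, then $s$ measures how far $B$ is from minimal. Corollary 1(a) gives the exact exchange rate between that excess and the number of constraints.

**Future work.** We leave three questions open.

1. Does (1) hold for softplus, and what replaces it for ReLU with spare units?
2. Does Theorem 2 extend to $f\ge n$, or from an open set of stimulus sets to almost all of them?
3. Our results concern exact alignment. How many stimuli are needed at a fixed level of noise?

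## A Appendix

Sections A.1 and A.2 supply the two ingredients of Theorem 1. Sections A.3–A.6 prove the four theorems in order.

### A.1 A transcendence inequality for GELU

Write $G=\Phi'$. Transcendence degrees are over $\mathbb R$. Let $\mathcal K$ be the fraction field of the real-analytic functions on an open ball, and let $\mathrm d:\mathcal K\to\Omega_{\mathcal K/\mathbb R}$ be the universal derivation. We use three classical facts.

- **(F1)** Elements of $\mathcal K$ are algebraically independent exactly when their images under $\mathrm d$ are linearly independent over $\mathcal K$.
- **(F2)** If $c_k\in\mathbb R$ are linearly independent over $\mathbb Q$ and $\sum_k c_k\,\mathrm du_k/u_k+\mathrm dv=0$, then $v$ and all $u_k$ are constant (Ax, 1971; Rosenlicht, 1976).
- **(F3)** The function $\Phi$ is not elementary. In particular, it is not algebraic over $\mathbb C(t,e^{-t^2/2})$ (Liouville; see Rosenlicht, 1972).

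The next lemma is an inequality of Ax–Schanuel type, and its proof follows Ax's method of differential forms. Blázquez-Sanz et al. (2021) develop a general theory of such inequalities.

**Lemma 1.** *Let $z_1,\dots,z_K$ be nonconstant analytic functions on a ball in $\mathbb R^e$, no two equal up to sign. Let $q$ be the dimension of the $\mathbb Q$-span of the $z_i^2$ modulo constants. Let $\mathbb F$ be a field generated over $\mathbb R$ by finitely many analytic functions whose gradients span $\mathbb R^e$ at some point.*

*(a) If $\mathbb F$ contains all $z_i$, $\Phi(z_i)$ and $G(z_i)$, then $\operatorname{trdeg}\mathbb F\ge e+K+q$.*

*(b) If $\mathbb F$ contains all $z_i$ and $\Phi(z_i)$, then $\operatorname{trdeg}\mathbb F\ge e+K$.*

*Proof.* Abbreviate $\Phi_i=\Phi(z_i)$ and $G_i=G(z_i)$. A rational relation among the $z_i^2$ gives a multiplicative relation among the $G_i$. Adjoining the $G_i$ therefore raises the transcendence degree by at most $q$, and (b) follows from (a).

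For (a), define
$$\alpha_i=\frac{\mathrm dG_i}{G_i}+z_i\,\mathrm dz_i,\qquad \omega_i=\mathrm d\Phi_i-G_i\,\mathrm dz_i-\Phi_i\alpha_i .$$
Contraction with the partial derivatives $\partial_1,\dots,\partial_e$ maps the $\mathcal K$-span of $\mathrm d\mathbb F$ onto $\mathcal K^e$, and it kills these forms. By (F1), it suffices to show that the forms span a space of dimension at least $K+q$.

*Step 1: real coefficients suffice.* Direct computation gives
$$\mathrm d\alpha_i=0,\qquad \mathrm d\omega_i=\alpha_i\wedge\omega_i.$$
By Cartan's formula, the Lie derivative along each partial derivative kills every $\alpha_i$ and $\omega_i$. Take a shortest $\mathcal K$-linear relation within any subset of these forms, normalized so that one coefficient is $1$. Applying the Lie derivatives shows that all its coefficients are constant. Hence a basis of the real span $V$ of the forms stays independent over $\mathcal K$.

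*Step 2: the $\alpha_i$ span at least $q$ dimensions.* Suppose $\sum b_i\alpha_i=0$ with real $b_i$ not all zero. Write $b_i=\sum_k n_{ik}c_k$, with integers $n_{ik}$ and $\mathbb Q$-independent $c_k$. By (F2), each product $\prod_iG_i^{n_{ik}}$ is constant, and so is each sum $\sum_in_{ik}z_i^2$. Thus forms with $\mathbb Q$-independent squares are independent. The same argument shows that $\alpha_i\ne0$, and that $\alpha_i=\alpha_j$ only if $z_i^2-z_j^2$ is constant.

*Step 3: the $\omega_i$ are independent modulo the $\alpha_i$.* Let $\mathcal R$ be the space of $c\in\mathbb R^K$ for which $\sum c_i\omega_i$ lies in the real span of the $\alpha_i$. For $c\in\mathcal R$, applying $\mathrm d$ gives
$$\sum_i c_i\,\alpha_i\wedge\omega_i=0.\tag{2}$$
By Step 1, this holds in $\Lambda^2V$. Contracting with $\lambda\in V^*$ shows that $(c_i\lambda(\alpha_i))_i\in\mathcal R$. So $\mathcal R$ splits along the common eigenspaces of these diagonal maps.

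Suppose $\mathcal R\neq0$. Then it contains some $c\ne0$ supported on indices that share one form $\alpha_i=\alpha$. Keep only those indices, and assume $c_1\ne0$. Put $w=z_1^2$. By Step 2, $z_i^2=w-w_i$ for constants $w_i$. These are distinct because no two $z_i$ agree up to sign.

By (2), $\sum c_i\omega_i$ is a multiple of $\alpha$. By (F1), $\Psi=\sum c_i\Phi_i$ is therefore algebraic over $\mathbb R(w,e^{-w/2})$. On a suitable open subset of the ball, this is an identity in the single variable $w$, with
$$\Psi=\sum_i c_i\,\Phi\bigl(\pm\sqrt{w-w_i}\bigr).$$
Continue the identity along a loop that winds once around $w_1=0$ and around no other $w_i$. Since $\Phi$ is entire, only the sign of $z_1$ changes. Both branches of $\Psi$ are algebraic over $\mathbb C(w,e^{-w/2})$, so their difference $c_1(2\Phi(z_1)-1)$ is too. This contradicts (F3). ∎

**Lemma 2.** *Consider finitely many GELU networks with a common input $x$.*

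*(a) Choose one representative $z$ of each nonconstant hidden preactivation up to sign. The coordinates of $x$ and the functions $\Phi(z)$ are algebraically independent.*

*(b) In one reduced network, all hidden preactivations are nonconstant and distinct up to sign. The inputs and hidden activities are algebraically independent.*

*(c) If the parameters of a network are algebraically independent over $\mathbb Q$, then its inputs, activities and slopes $\gamma'(z)$ are algebraically independent.*

*Proof.* The field generated by the functions in (a) contains every preactivation, so Lemma 1(b) gives (a).

For (b), induct on layers. The preactivations of the next layer are nonconstant affine functions of the current activities, distinct up to sign. By the inductive hypothesis, they also differ up to sign from all earlier preactivations. Apply (a), and use $\Phi(z)=\gamma(z)/z$.

For (c), a rational combination $\sum q_jz_j^2$ is a polynomial in the independent inputs and activities. The coefficient of $h_{\ell-1,1}^2$ is $\sum_jq_jW_\ell[j,1]^2$, summed over layer $\ell$. It vanishes only if those $q_j$ vanish. Hence $q=K$ in Lemma 1(a). Finally, $\gamma'(z)=\Phi(z)+zG(z)$. ∎

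We will repeatedly use the following consequence of algebraic independence. A nonzero polynomial in the values of such functions at $P$ points is a nonzero analytic function of those points. It therefore vanishes only on a closed null set.

### A.2 Accidental coincidences

Let $a_1,\dots,a_d$ be nonconstant affine functions on $\mathbb R^n$, distinct up to sign. The cycle argument below is of the kind used in unlabeled sensing (Unnikrishnan et al., 2018).

**Lemma 3.** *For $(y^1,\dots,y^P)\in(\mathbb R^n)^P$ outside the zero set of a nonzero polynomial:*

*(i) any $n+1$ of the points are affinely independent;*

*(ii) the $Pd$ numbers $|a_j(y^\mu)|$ are distinct;*

*(iii) for every affine function $t$ other than the $\pm a_j$, at most $n+1$ of these numbers occur among $|t(y^1)|,\dots,|t(y^P)|$.*

*Proof.* The failure sets are semialgebraic, so it suffices to show that they have dimension less than $Pn$. This is clear for (i) and (ii). Part (ii) also settles (iii) for constant $t$.

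Any other failure of (iii) solves one of finitely many systems
$$t(y^\nu)=b_\nu(y^{\mu(\nu)})\qquad(\nu\in I),$$
where $|I|=n+2$ and each $b_\nu$ is some $\pm a_j$. Fix a nonconstant $t\notin\{\pm a_j\}$ for which the system is solvable, and regard the equations as affine equations in the points. The choices of $t$ for which they are independent contribute dimension at most $(n+1)+Pn-(n+2)<Pn$.

Now suppose the linear parts satisfy a dependence $(\lambda_\nu)$ with support $I_0$. Write $\bar t$ and $\bar b_\nu$ for the linear parts of $t$ and $b_\nu$. For $\nu\in I_0$, the term $\lambda_\nu\bar t(y^\nu)$ must cancel, so $\nu\in\mu(I_0)$. Hence $\mu$ permutes $I_0$, and
$$\lambda_{\mu(\nu)}\bar t=\lambda_\nu\bar b_\nu\qquad(\nu\in I_0).$$

Each cycle of $\mu$ thus carries at most one dependence up to scale. A cycle of length one carries none, since solvability would then force $t=b_\nu$. The system therefore has rank at least $\lceil(n+2)/2\rceil\ge2$.

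On a dependent cycle, $\bar t$ is parallel to the $\bar b_\nu$, and its norm is the geometric mean of their norms. This leaves finitely many choices of $\bar t$ and one free offset. These cases contribute dimension at most $1+Pn-2<Pn$. ∎

### A.3 Proof of Theorem 1

Choose affine coordinates $y\in\mathbb R^n$ on the image of $h\mapsto W^A_\ell h+b^A_\ell$. Write $z^A_{\ell,j}=a_j(y)$ and $y^\mu=y(x^\mu)$. By Lemma 2(b), the coordinates of $y$ are algebraically independent functions of $x$. The conclusions of Lemma 3 therefore hold for $X$ in an open set of full measure, and we restrict to that set.

*Step 1: the equations.* By weak alignment at layer $\ell$, the preactivations of $B$ agree on $X$ with affine functions $u_1(y),\dots,u_{d'}(y)$. Call a unit *fixed* if $u_i=\pm a_j$ for some $j$, and *free* otherwise. By Lemma 3(i), each matched axis accounts for a fixed unit. So the number $N$ of free units is at most $s+r$.

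If $f=0$, (1) follows. Otherwise, let $W$ consist of $f$ rows of $W^A_{\ell+1}$ such that $W[:,R]$ has rank $f$. Applying a left inverse of $E_{\ell+1}$ gives
$$W\gamma(a(y^\mu))=C\gamma(u(y^\mu))+c\qquad(\mu=1,\dots,P)\tag{3}$$
for some $C\in\mathbb R^{f\times d'}$ and $c\in\mathbb R^f$. Let $\beta$ collect $C$, $c$ and the coefficients of the free units. It has
$$p=N(n+1)+f(d'+1)$$
entries. It suffices to prove $Pf\le p$.

*Step 2: an analytic family of solutions.* There are countably many choices of $d'$ and of the fixed units. Fix one, and suppose that the stimulus sets for which (3) is solvable do not form a null set.

The solutions $(X,\beta)$ form an analytic subset of an open set, and hence a countable union of analytic submanifolds (Bierstone and Milman, 1988). By Sard's theorem, one of these contains a coordinate ball $M$ on which the projection to $X$ is a submersion. In particular, $\dim M\ge Pd_0$. We now regard all quantities as analytic functions on $M$.

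*Step 3: shared values.* Call the following functions *known*: the preactivations of $A$ below layer $\ell$ at each stimulus, and the values $u_i(y^\mu)$. Let $K_0$ be the number of nonconstant known functions, counted up to sign.

The $Pr$ functions $a_j(y^\mu)$ with $j\in R$ are nonconstant and distinct up to sign. Call one *shared* if it equals a known function up to sign throughout $M$. Let $k$ be the number of shared functions.

The known partner of a shared function cannot be an upstream preactivation, by Lemma 2(b) and because $X$ ranges over an open set. It cannot be a value of a fixed unit, by Lemma 3(ii). So it is a value of a free unit. Choose one partner for each shared function.

By Lemma 3(ii) and (iii), each free unit supplies at most $n+1$ partners, at distinct stimuli. By Lemma 3(i), the resulting equations $u_i(y^\nu)=\pm a_j(y^\mu)$ are independent linear equations for that unit's coefficients. In total, $k$ entries of $\beta$ are rational functions of the other entries and the $y^\mu$.

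*Step 4: counting.* Let $\mathbb F_0$ be generated by $X$, $\beta$ and the values of $\Phi$ at the known functions. The $y^\mu$ are polynomials in $X$ and the upstream values of $\Phi$. Since $\Phi(-t)=1-\Phi(t)$, Step 3 gives
$$\operatorname{trdeg}\mathbb F_0\le Pd_0+p-k+K_0 .$$

Obtain $\mathbb F$ by adjoining the $Pr$ activities $\gamma(a_j(y^\mu))$ with $j\in R$. All other terms of (3) lie in $\mathbb F_0$, so (3) imposes $Pf$ independent linear equations on these activities. Hence
$$\operatorname{trdeg}\mathbb F\le Pd_0+p-k+K_0+P(r-f).$$

The field $\mathbb F$ contains the ambient coordinates $(X,\beta)$. It also contains $K_0+Pr-k$ nonconstant functions that are distinct up to sign, together with their images under $\Phi$. Lemma 1(b) gives
$$\operatorname{trdeg}\mathbb F\ge Pd_0+K_0+Pr-k .$$
Comparing the two bounds yields $Pf\le p$. ∎

### A.4 Proof of Theorem 2

We choose $B$ first, and place the stimuli where it agrees with $A$.

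Keep the coordinates $y$, and let $O\subset\mathbb R^n$ be an open set of attained values. Factor $W^A_{\ell+1}[:,R]=QW'$, where $W'$ has $f$ rows. Give $B$ the earlier layers of $A$. At layer $\ell$, let its units $u$ be the $a_j$ with $j\notin R$, together with $N=s+r$ free affine functions $t_i$. For $\beta=(t,C,c)$, put
$$\Delta_\beta(y)=C\gamma(u(y))+c-W'\gamma(a_R(y)).$$

If $\Delta_\beta$ vanishes at every $y^\mu$, then $z^A_{\ell+1}$ is an affine function of the activities of $B$ on $X$. We use that function as the next layer of $B$. If the linear parts of $u$ span $\mathbb R^n$, then $u$ extends to an injective comparison map $E_\ell$, because $d'\ge d$.

*Step 1: an agreement manifold.* Choose $y_0\in O$ and then $t$, avoiding countably many null sets, so that:

- the linear parts of $u$ span $\mathbb R^n$, and every $\gamma'(u_i(y_0))$ is nonzero;
- every rational combination $\pi$ of the squares $a_j^2$ and $t_i^2$ has $\nabla\pi(y_0)\ne0$, unless it involves no $t_i$ and is constant on $\mathbb R^n$.

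By the first condition, $C\mapsto\nabla\Delta_\beta(y_0)$ is an affine surjection onto the $f\times n$ matrices. Since $f<n$, we can choose $C$ so that this matrix has rank $f$ and its row space contains none of the countably many nonzero vectors $\nabla\pi(y_0)$. We also require all $f\times f$ minors of $C$ to be nonzero. Choose $c$ so that $\Delta_\beta(y_0)=0$.

Let $Y\subset O$ be a small coordinate ball around $y_0$ in the zero set of $\Delta_\beta$. It has dimension $n-f$. A combination $\pi$ is constant on $Y$ only in the exceptional case above. Thus the $d+N$ functions $a_j,t_i$ are nonconstant and distinct up to sign on $Y$. Their squares have $q=q_A+N$, where $q_A$ is the value for the $a_j$ alone.

*Step 2: independence on $Y$.* Let $\mathbb F$ be generated on $Y$ by $y$ and the values of $\Phi$ and $G$ at all $a_j$ and $t_i$. Lemma 1(a) gives
$$\operatorname{trdeg}\mathbb F\ge(n-f)+(d+N)+(q_A+N).$$

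Let $\mathbb F'=\mathbb R(y,\gamma(u),\gamma'(t))$. To obtain $\mathbb F$ from $\mathbb F'$, we adjoin the $G(a_j)$ and the $r$ activities $\gamma(a_R)$. The latter satisfy $f$ independent linear equations. This raises the transcendence degree by at most $q_A+r-f$. Therefore
$$\operatorname{trdeg}\mathbb F'\ge n+d'+N,$$
and the listed generators of $\mathbb F'$ are algebraically independent on $Y$.

*Step 3: freeing the stimuli.* The derivative of $(\Delta_\beta(y^\mu))_\mu$ with respect to $\beta$ has blocks
$$C_{\rm free}D^\mu\,\dot t(y^\mu)+[\dot C\ \ \dot c]\,\hat h^\mu .$$
Here $C_{\rm free}$ consists of the columns of the free units, $D^\mu=\operatorname{diag}\gamma'(t(y^\mu))$, and $\hat h^\mu=(\gamma(u(y^\mu)),1)$.

By Step 2, its rank at generic points of $Y$ is the largest rank obtainable by treating the points, slopes and activities as independent variables. Rescaling $D^\mu$ and the $\mu$th block lets us treat the last entry of $\hat h^\mu$ as a variable too. It is thus enough to exhibit one surjective specialization.

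For $\mu\le d'+1$, take $D^\mu=0$ and let $\hat h^\mu$ be the $\mu$th coordinate vector. For every remaining stimulus, take $\hat h^\mu=0$ and let $D^\mu$ select $f$ free units, assigned cyclically. These units are distinct because $f\le N$. By (1), no unit is selected more than $n+1$ times.

For points in general position, the selected values $\dot t_i(y^\mu)$ can be prescribed freely. Any $f$ columns of $C$ are independent, so the derivative is surjective.

Choose points of $Y$ at which the derivative is surjective. By the implicit function theorem, every nearby tuple in $O^P$ admits a solution near $\beta$. Its free units still differ from all $\pm a_j$. Pull this open set back to stimulus space and intersect it with the open dense set where Lemma 3(i) holds. On the resulting set, the unmatched axes are exactly $R$. ∎

### A.5 Proof of Theorem 3

Absorb the inverse of the terminal comparison map into the last layer of $B$. Terminal alignment then means $F_X(B)=F_X(A)$, where
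$$F_X:\mathbb R^{dP_*}\to\mathbb R^{dP}$$
sends parameters to terminal responses. Call a parameter vector *generic* if its entries are algebraically independent over $\mathbb Q$.

*Step 1: the differential of $F_X$ has rank $d\min(P,P_*)$ for almost every $(A,X)$.* Its $\mu$th block is
$$\sum_{\ell=1}^{L+1}J^\mu_\ell\,[\dot W_\ell\ \ \dot b_\ell]\,\hat h^\mu_{\ell-1},\qquad J^\mu_{L+1}=I,\quad J^\mu_\ell=J^\mu_{\ell+1}W_{\ell+1}D^\mu_\ell .$$
Here $\hat h=(h,1)$, and $D^\mu_\ell$ is the diagonal matrix of slopes.

For generic $A$, Lemma 2(c) lets us treat the inputs, activities and slopes as independent variables. Rescaling the $D^\mu_\ell$ and the block multiplies the summands by arbitrary nonzero scalars. So we may treat each whole vector $\hat h^\mu_{\ell-1}$ as variable.

Set all $D^\mu_\ell=I$, which makes every $J^\mu_\ell$ invertible. The matrices $[\dot W_\ell\ \dot b_\ell]$ have $P_*$ columns in total. Let each of $\min(P,P_*)$ stimuli select a different column, by making one of its vectors $\hat h$ a coordinate vector and the others zero. This gives the stated rank. The same argument applies to any consecutive group of layers.

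*Step 2: above the threshold, the functions agree.* We make the fiber discrete and then take one more measurement, as in algebraic compressed sensing (Breiding et al., 2023).

Let $F$ be the response map of the first $P_*$ stimuli. For almost every choice of these stimuli, $F$ is a local diffeomorphism outside a null set. Let $\mathcal N$ be the null set of critical or nongeneric parameters. Then $F(\mathcal N)$ and $F^{-1}(F(\mathcal N))$ are null.

For $A$ outside the latter set, every point of the fiber $F^{-1}(F(A))$ is generic and isolated. The fiber is therefore countable. Almost every further stimulus distinguishes $A$ from all members of the fiber that compute a different function.

The set of $(A,X)$ for which (a) fails is $\sigma$-compact, so Fubini's theorem applies. It remains to prove (a) for generic $A$ and $B$ that compute the same function.

*Step 3: zippering.* The function $\eta(t)=\gamma(t)-t/2$ is even. For the representatives $z$ of Lemma 2(a), taken over both networks, $x$ and the $\eta(z)$ generate the same field as $x$ and the $\Phi(z)$. They are therefore algebraically independent.

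Let $H_\ell$ be the real span of $1$, $x$ and the $\eta(z)$ from layers at most $\ell$ of both networks. Put $H_{-1}=\mathbb R$. We claim that every layer-$\ell$ preactivation lies in $H_{\ell-1}\setminus H_{\ell-2}$. This is clear for $\ell=1$. If it holds through layer $\ell$, the preactivations of that layer differ up to sign from all earlier ones. Their distinct functions $\eta(z)$ are then independent modulo $H_{\ell-1}$. Since each network is reduced, the claim follows for layer $\ell+1$.

Suppose $z^B_{\ell+1}=z^A_{\ell+1}$ after a permutation. Reducing modulo $H_{\ell-1}$ pairs the layer-$\ell$ units up to sign, with equal outgoing columns $v_j$.

We remove the signs as Yamins and Nayebi do for softplus. Since $\gamma(t)-\gamma(-t)=t$, the sum of $v_jz^A_{\ell,j}$ over the oppositely signed pairs is constant. The $v_j$ are independent and the preactivations are nonconstant, so there are no such pairs. Descending through the layers proves (a).

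*Step 4: below the threshold.* By Step 1, the fiber of $F_X$ near $A$ is a manifold. Its tangent space $T$ has dimension $d(P_*-P)>0$.

Suppose no vector of $T$ changes the layer-$\ell$ preactivations on $X$. Split the layers into those up to $\ell$ and those after it, with $P'$ and $P''$ parameter columns respectively. Then $T$ lies in the direct sum of the kernels for the two groups. Step 1 gives
$$P_*-P\le(P'-P)_++(P''-P)_+ .$$
This is impossible, because $P'+P''=P_*$, both summands are positive, and $0<P<P_*$.

So $T$ moves some unit of each hidden layer. It moves a given unit exactly when appending that unit's responses to $F_X$ increases the rank of the differential. Ranks of analytic matrices are constant almost everywhere. By permutation symmetry, $T$ therefore moves every unit, for almost every $(A,X)$.

A vector of $T$ outside finitely many proper subspaces moves all units at once. Take $B$ a short distance along a curve in the fiber with this tangent. Each unit of $B$ differs on $X$ from its counterpart in $A$. By continuity, it also differs from every other signed unit in that layer of $A$. This proves (b). ∎

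**Remark 1.** For $L=1$ and $d_0=d$, Step 1 needs only the algebraic independence of $t$, $\varphi(t)$ and $\varphi'(t)$. This holds for softplus, because $t$, $e^t$ and $\log(1+e^t)$ are algebraically independent (Ax, 1971). Steps 2 and 4 are unchanged. Step 3 is replaced by the exact softplus theorem of Yamins and Nayebi, which matches the axes of two blocks with invertible weight matrices that compute the same function.

### A.6 Proofs of Theorem 4 and Corollary 2

Put $z_0=\mathbf 1$, $\hat Z=[z_0\ Z]$ and $\hat H=\rho(\hat Z)$. Let $\sigma_{\mu j}\in\{0,1\}$ be the patterns. We may assume that no entry of $Z$ vanishes and that any $d+1$ rows of $\hat Z$ are independent.

The units of $B$ are vectors $\hat Zt$ with $t\in\mathbb R^{d+1}$. Weak alignment at layer $\ell+1$ is achievable exactly when $\mathbf 1$ and the activities of $B$ span a space containing the columns of $\hat H$.

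*Proof of (a).* Let $D_j$ be the diagonal matrix of the $j$th pattern. The solutions $(t,c)$ of $D_j\hat Zt=\hat Hc$ form a space of dimension at least $2d+2-P\ge2$. This space contains $(e_j,e_j)$. On it, $t$ determines $c$, since $\hat H$ has independent columns.

For each $j$, choose a solution near $(e_j,e_j)$ with $t$ not proportional to $e_j$. The signs are unchanged, so $\rho(\hat Zt)=\hat Hc$. These $d$ units are close to those of $A$, so both comparison maps are invertible. No axis is matched.

*Proof of (b).* We first show that $\rho(\hat Zt)=\hat Hc$ forces $c$ to have at most one nonzero entry. If $S$ is the set of stimuli that activate $\hat Zt$, the equations are
$$\sum_{j=0}^d\bigl(\mathbf 1_S(\mu)\,t_j-\sigma_{\mu j}c_j\bigr)z_j^\mu=0\qquad(\mu=1,\dots,P).$$

Given a nonzero solution, let $I$ be the set of stimuli whose coefficients all vanish. Let $K_I$ be the space of all $(t,c)$ for which the coefficients vanish on $I$. Each equation outside $I$ confines its row of $Z$ to a hyperplane or to the empty set. The rays of $K_I$ form a family of dimension $\dim K_I-1$, and there are finitely many choices of $\sigma$, $S$ and $I$. So for almost every $Z$, every nonzero solution satisfies
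$$P-|I|<\dim K_I.\tag{4}$$

Since $P\ge2d+2$, the set $I$ is nonempty. Let $a$ be the number of units that are inactive throughout $I$.

- Suppose $S\cap I=\varnothing$. Then $c$ is supported on those $a$ units, and $\dim K_I=d+1+a$. By (4) and (M1), $a\le1$.
- Suppose $S\cap I\ne\varnothing$. Let $b$ be the number of patterns that equal $\mathbf 1_S$ on $I$. The pair $(t_j,c_j)$ lies on a line for these $a+b$ indices and vanishes for all others. So $P-|I|<a+b\le d+1$. Condition (M1) gives $a\le1$, and then (M2) gives $b\le1$. If $a=b=1$, some unit is active on at most one stimulus, contrary to (M1). Hence $a+b\le1$.

This proves the claim. Taking $t=0$ shows that $\hat H$ has independent columns.

For a weakly aligned $B$, the vector $\mathbf 1$ and the $d$ activities must therefore form a basis of the column space of $\hat H$. By the claim, the activities are positive multiples of the $\rho(z_j)$, one for each $j$. If unit $j$ is active on more than $d$ stimuli, the corresponding preactivation of $B$ equals a multiple of $z_j$ on $d+1$ independent rows. It then does so on all rows, and axis $j$ is matched.

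If unit $j$ is active on at most $d$ stimuli, choose $v\ne0$ such that $\hat Zv$ vanishes on them. For small $\varepsilon>0$, the vector $z_j+\varepsilon\hat Zv$ has the same activity as $z_j$ and is proportional to no axis of $A$. Making this change for every such unit leaves exactly these axes unmatched. ∎

*Proof of Corollary 2.* Suppose $d<P\le2d$. With probability tending to one, the support of $\hat H$ contains a matching that covers all columns (Erdős and Rényi, 1964). The columns are then almost surely independent, and part (a) applies.

Adding stimuli preserves mixedness, so it suffices to check it on the first $2d+2$. By Chernoff bounds and a union bound, the following hold with probability tending to one:

- each unit is active on at least two stimuli, and any two units together cover more than $1.4d$ stimuli;
- any two stimuli leave at most $0.3d$ units inactive on both;
- any two patterns differ on more than $0.8d$ stimuli;
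- each stimulus activates between $0.4d$ and $0.6d$ units.

The first property gives (M1) for $a\le0.4d$. For larger $a$, the second shows that at least $2d+1$ stimuli are covered. The third gives (M2) for $b\le0.8d$. For larger $b$, the fourth shows that no stimulus is unanimous.

By part (b), $a_{\min}$ is then the fraction of $d$ independent $\operatorname{Binomial}(P,\tfrac12)$ variables that exceed $d$. The central limit theorem and the law of large numbers give the limit $\Phi(c)$.

If $P=2d+(c+o(1))\sqrt{d\log d}$, each variable is at most $d$ with probability $d^{-c^2/4+o(1)}$. Independence gives the threshold $c=2$. ∎
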